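# DISTRIBUTION-FREE SEPARATION OF CHANNELS IN NONLINEAR SYSTEMS AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the channels of a discrete-time nonlinear system are identified separately from their common noisy output. Each channel is a Hammerstein model with a square-integrable Borel characteristic and a summable impulse response. The input vectors are independent and identically distributed, with an unknown and arbitrary law.

For two channels with different responses, one algorithm recovers both characteristics almost everywhere, up to constants, whenever they are identifiable. It does the same for equal responses if the input has a density. For equal responses and general laws, in particular in additive regression, identifiability is not enough. No algorithm is consistent for all identifiable systems, even with continuous bounded characteristics and known Gaussian white noise.

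The exact boundary is found. For two equal responses, consider the classes of laws that contain the identifying step densities and are closed under recoding of each input. Among them there is a largest one on which consistency is possible, and least squares attains it. It consists of the laws under which the two inputs cannot be turned into uniformly nondegenerate bits that agree with probability tending to one. A similar criterion holds for any number of channels when the responses and a bound on the characteristics are known. Without a known bound, no algorithm separates all identifiable three-channel systems, even those with a bounded input density.

## 1. Introduction

In this paper we study a discrete-time system built of $p$ parallel channels. In channel $j$ the input passes through a memoryless characteristic $m_j$ and then through a linear filter with impulse response $g_j$. Only the inputs and the noisy sum of the channel outputs are measured. The inputs are white in time, but those applied at the same moment may depend on one another in any way. When the filters have no memory, the system is the additive regression model.

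The two-channel system was examined by Greblicki and Pawlak [11]. They recovered $m_1$ and $m_2$ for independent inputs, and only their sum for dependent ones. They remarked that separate recovery should not be expected when nothing is assumed about the characteristics, the input law and the dynamics. Our problem is to find out exactly when it is possible.

A regression function can be estimated with no assumption on the input law, see Stone [17], Devroye [6], and Greblicki, Krzyżak and Pawlak [10]. Christmann and Hable [5] give distribution-free results for an additive fit as a whole. The results known to us on the *individual* components restrict the law. Stone [18], Linton and Nielsen [12], Mammen, Linton and Nielsen [13] and, recently, Ferrere, Gamboa and Loubes [8] impose bounds or smoothness conditions on input densities. Breiman and Friedman [4] assume compactness of conditional expectation operators, and Wahl [19] a positive angle between the component spaces. For additive dynamic systems see also Bai and Chan [1]. One might hope that such conditions are technical, and that a suitably regularized estimate is consistent whenever the components are identifiable.

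We show that this is false, and determine what is true. For two channels there are three cases.

- If the responses differ, identifiability suffices for almost everywhere recovery, under any input law (Theorem 3).
- If the responses are equal and the input has a density, identifiability again suffices. The density may be rough, be unbounded, and vanish on arbitrary sets (Theorem 3).
- If the responses are equal, the law is unrestricted and the noise has densities, no algorithm works for all identifiable systems (Corollary 1). A stronger condition, which we call strong separation, is necessary and sufficient in the sense of Theorem 4.

The last case is the main result. Theorems 5 and 6 deal with more channels.

Several ideas come from elsewhere. Common and nearly common events of two variables go back to Gács and Körner [9] and Witsenhausen [20]. Strong separation is an analogue of strong ergodicity, and Lemma 1(c) follows an argument from that theory, see Schmidt [15]. Lemma 1(b) is related to the closedness theorems of Borwein and Lewis [3] and Rüschendorf and Thomsen [14]. Hiding information in remote digits is a device of Devroye and Györfi [7] and of Shah and Peters [16]. Our negative results are akin to the theorem of Bakushinskii [2] that an ill-posed equation cannot be regularized without knowing the noise level. Here, however, the noise law may be known exactly.

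## 2. Identification Algorithms

The system is described by

$$Y_t=\sum_{j=1}^p\sum_{i=0}^\infty g_{ji}\,m_j(U_{t-i,j})+Z_t. \tag{1}$$

The vectors $U_t=(U_{t,1},\dots,U_{t,p})$ are independent, with a common law $\mu$ on $R^p$ whose marginals are $\mu_j$. By $X=(X_1,\dots,X_p)$ we denote a generic vector with law $\mu$. The $m_j$ are Borel functions, and

$$g_{j0}=1,\qquad \sum_i|g_{ji}|<\infty,\qquad \int m_j^2\,d\mu_j<\infty. \tag{2}$$

The noise $\{Z_t\}$ is stationary, independent of the inputs, and has finite variance and absolutely summable covariances. These assumptions hold throughout. They cover the system of [11] with noises of finite variance, $Z_t$ collecting the output noise and the filtered inner noises.

From (1) we get

$$R_i(x)=E\{Y_{t+i}\mid U_t=x\}=\gamma_i+\sum_j g_{ji}m_j(x_j), \tag{3}$$

where $\{\gamma_i\}$ is a bounded sequence.

Constants can be moved between channels. We therefore estimate the increments $\Delta m_j(u,u')=m_j(u)-m_j(u')$. The system is *identifiable* if every system of the above kind with the same law of $\{(U_t,Y_t)\}$ has the same $\Delta m_j$, almost everywhere with respect to $\mu_j\times\mu_j$. Convergence of increments *in measure* also refers to $\mu_j\times\mu_j$. Note that $\Delta c^k\to0$ in measure if and only if $c^k$ minus suitable constants tends to zero in $\mu_j$-measure.

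An *algorithm* is any sequence of jointly measurable estimates $\hat m_j(u)$ computed from $(U_t,Y_t)$, $t=1,\dots,n$. It is *consistent* for a system if, for each $j$,

$$\Delta\hat m_j(X_j,X_j')-\Delta m_j(X_j,X_j')\to0\quad\text{in probability}.$$

Here $X$ and $X'$ are test inputs with law $\mu$, independent of each other and of the sample. Our negative results refer to this weak requirement.

We now define our estimates. Let $N$ be the largest power of two not exceeding $n/2$, and let $r=\lfloor\log\log N\rfloor$. The partition $\mathcal P_r$ of the line consists of the dyadic intervals of length $2^{-r}$ in $[-r,r)$ and the two remaining half-lines. Products of $p$ of its members are called *cells*.

The *least squares estimates* $\hat m_j,\hat g_{ji},\hat\gamma_i$ are a measurable minimizer of

$$\sum_{i=0}^r\frac{2^{-i}}N\sum_{t=1}^N\Big[Y_{t+i}-\gamma_i-\sum_jg_{ji}m_j(U_{t,j})\Big]^2. \tag{4}$$

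The minimum is taken over functions $m_j$ constant on the members of $\mathcal P_r$, subject to $g_{j0}=1$ and $|m_j|,|g_{ji}|,|\gamma_i|\le r$.

Pointwise convergence requires one more step. For a cell $C$ put

$$\hat\mu(C)=\frac1N\sum_{t=1}^N1_C(U_t),\qquad \hat s_i(C)=\frac1N\sum_{t=1}^NY_{t+i}1_C(U_t),$$

and $\hat v_i(C)=\hat s_i(C)-\hat\mu(C)\sum_{C'}\hat s_i(C')$. For $x\in C$ let $\hat\rho(x)=\hat s_0(C)/\hat\mu(C)$. Let $A(u)$ be the member of $\mathcal P_r$ containing $u$, and let $\mathcal T_j(u)=\{t\le N:U_{t,j}\in A(u)\}$.

For $p=2$, call a lag $i\le r$ *active* if, for some cells $C,C'$,

$$|\hat v_0(C)\hat v_i(C')-\hat v_0(C')\hat v_i(C)|>N^{-1/8}. \tag{5}$$

If there is an active lag, take the smallest one and put

$$\tilde m_1(u)=\operatorname*{average}_{t\in\mathcal T_1(u)}\ \frac{Y_{t+i}-\hat g_{2i}Y_t}{\hat g_{1i}-\hat g_{2i}}, \tag{6}$$

with $\tilde m_2$ defined symmetrically. If there is none, or if $p\ge3$, put

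$$\tilde m_j(u)=\operatorname*{median}_{t\in\mathcal T_j(u)}\Big[\hat\rho(U_t)-\sum_{l\ne j}\hat m_l(U_{t,l})\Big]. \tag{7}$$

Undefined expressions are set to zero. These estimates use no prior knowledge of the system or of $\mu$.

## 3. Identifiability

We call $\mu$ *separating* if, for Borel functions $c_j$,

$$\sum_jc_j(X_j)=0\ \text{ a.s.}\quad\text{implies}\quad \Delta c_j=0\ \text{ a.e. for all } j. \tag{8}$$

We call it *strongly separating* if, for sequences of Borel functions $c_j^k$,

$$\sum_jc_j^k(X_j)\to0\ \text{ in probability}\quad\text{implies}\quad\Delta c_j^k\to0\ \text{ in measure for all } j. \tag{9}$$

A *recoding* of $\mu$ is the law of a vector with real coordinates $X_j^*=\phi_j(X_j,\xi_j)$ such that $X_j$ is almost surely a Borel function of $X_j^*$. Here the $\phi_j$ are Borel, and the $\xi_j$ are uniform variables independent of one another and of $X$. A recoding changes the way each input is written down, but it loses no information and adds no dependence.

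We shall also use the condition

$$\mu\ll\mu_1\times\dots\times\mu_p. \tag{10}$$

It holds for every law with a density and for every discrete law.

**Lemma 1** (a) *Each of (8) and (9) passes from $\mu$ to its recodings.*

(b) *Under (10), a separating law is strongly separating.*

(c) *Let $p=2$. Then (9) fails if and only if there are Borel sets $A_k,B_k$, with $\mu_1(A_k)$ bounded away from 0 and 1, such that*

$$P\{1_{A_k}(X_1)\ne1_{B_k}(X_2)\}\to0.$$

*Condition (8) fails if and only if this probability is zero for one such pair of sets.*

*Proof.* (a) Suppose that $\sum_jc_j^k(X_j,\xi_j)\to0$ in probability. Replace one $\xi_j$ with an independent copy $\xi_j'$ and subtract. This gives $c_j^k(X_j,\xi_j)-c_j^k(X_j,\xi_j')\to0$ in probability. By Fubini's theorem, $\xi_j'$ can be replaced here with a number depending on $k$. Thus $c_j^k$ differs from a function of $X_j$ alone by a term tending to zero in probability, and (9) for $\mu$ applies. For (8) the same argument holds with equalities.

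(b) It suffices to treat a subsequence along which $\sum_jc_j^k(x_j)\to0$ for all $x$ in a Borel set $S$ with $\mu(S)=1$. In coordinate $j$, call $u$ and $u'$ equivalent if $c_j^k(u)-c_j^k(u')\to0$. The classes are Borel sets, and the sections of $S$ at inequivalent points are disjoint. By (10), the section at $\mu_j$-almost every point has positive $\prod_{l\ne j}\mu_l$-measure. Hence countably many classes of positive measure cover almost all points.

Attach a variable $z_{j,D}$ to each such class $D$ of coordinate $j$. Consider the linear forms $\sum_jz_{j,D_j}$ for which $\mu(D_1\times\dots\times D_p)>0$. By (8), every array $z$ annihilating all these forms satisfies $z_{j,D}=z_{j,D'}$. Arrays are exactly the linear functionals on the space of finite linear forms. Therefore $z_{j,D}-z_{j,D'}$ is a finite linear combination of our forms.

Now substitute for $z_{j,D}$ the value of $c_j^k$ at a fixed point of $D$. Each of our forms tends to zero, because its box meets $S$. Hence so does $z_{j,D}-z_{j,D'}$, which means that $D=D'$. Each coordinate thus has only one class of positive measure, and (9) follows.

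(c) Such sets contradict (9), with $c_1^k=1_{A_k}$ and $c_2^k=-1_{B_k}$. Conversely, let (9) fail, say for $j=1$. After subtracting medians, changing signs and taking a subsequence, we have $P\{c_1^k>0\}\le1/2$ and $P\{c_1^k>\kappa\}\ge\kappa$ for some $\kappa>0$. For $0<\tau<\kappa$ take $A_k=\{c_1^k>\tau\}$ and $B_k=\{-c_2^k>\tau\}$. Their probability of disagreement, averaged over $\tau$, is at most $E\min(1,|c_1^k+c_2^k|/\kappa)$, which tends to zero. Suitable thresholds $\tau=\tau_k$ give the required sets. For (8), take a nontrivial level set of $c_1$. □

**Example** Let $X_1$ be uniform on $[0,1)$, and let $X_2=X_1+\alpha\beta$ modulo 1, where $\alpha$ is irrational and $\beta$ is an independent fair bit. If $c_1(X_1)+c_2(X_2)=0$, then $c_2=-c_1$ and $c_1$ is invariant under rotation by $\alpha$, hence constant. So the law is separating. It is not strongly separating: take $c_1^k(u)=-c_2^k(u)=\cos2\pi q_ku$, with integers $q_k\to\infty$ such that $q_k\alpha\to0$ modulo 1.

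The next lemma shows what different dynamics contribute. It uses the condition

$$\text{neither is } m_1(X_1)\text{ a.s. a function of }X_2,\ \text{ nor } m_2(X_2)\text{ of }X_1. \tag{11}$$

**Lemma 2** *Let $p=2$, $g_1\ne g_2$, and let (11) hold. Suppose that $m_j^k\in L_2(\mu_j)$, $g_{j0}^k=1$, and that for every $i$*

$$R_i^k=\gamma_i^k+g_{1i}^km_1^k+g_{2i}^km_2^k\to R_i\quad\text{in }L_2(\mu).$$

*Then $m_j^k\to m_j$ in $L_2$ modulo constants, and $g_{ji}^k\to g_{ji}$.*

*Proof.* Center all functions. By (11), $m_1$ and $m_2$ span a plane, and the only functions of $X_j$ in that plane are the multiples of $m_j$. Take $i$ with $g_{1i}\ne g_{2i}$, so that $R_0,R_i$ is a basis of the plane. The Gram matrix of $R_0^k,R_i^k$ has a nonsingular limit. For large $k$ these two functions therefore span the same plane as $m_1^k,m_2^k$, and the unit vector $m_j^k/\|m_j^k\|$ is their combination with bounded coefficients.

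Every subsequence of these unit vectors thus has a limit point. That point lies in the plane of $m_1,m_2$ and is a function of $X_j$. With suitable signs, we get $\pm m_j^k/\|m_j^k\|\to m_j/\|m_j\|$. The two limits are linearly independent, so for every lag $l$ the two terms of $R_l^k$ converge separately: $g_{jl}^km_j^k\to g_{jl}m_j$. The case $l=0$ gives the first assertion, and the second follows. □

If a characteristic is constant, its response is immaterial, and for $p=2$ we then regard the two responses as equal.

**Theorem 1** *Let $p=2$. If $g_1\ne g_2$, the system is identifiable if and only if (11) holds. If $g_1=g_2$, it is identifiable if and only if $\mu$ is separating.*

*Proof.* The law of the data determines all $R_i$. Sufficiency follows in the first case from Lemma 2 applied to a constant sequence, and in the second from (8) applied to two decompositions of $R_0$.

If $g_1\ne g_2$ and, say, $m_1(X_1)=w(X_2)$, then

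$$g_1m_1+g_2m_2=\tfrac12(g_1+g_2)\,(2m_1)+g_2\,(m_2-w),$$

so a different system has the same output. If $g_1=g_2$ and $\mu$ is not separating, take the sets $A,B$ of Lemma 1(c), add $1_A$ to $m_1$ and subtract $1_B$ from $m_2$. □

## 4. Convergence of the Identification Algorithms

**Theorem 2** *Suppose either that $\mu$ is strongly separating, or that $p=2$, $g_1\ne g_2$ and the system is identifiable. Then, with probability one, $\Delta\hat m_j\to\Delta m_j$ in measure for every $j$, and $\hat g_{ji}\to g_{ji}$ for every $i$ and every $j$ with nonconstant $m_j$.*

**Theorem 3** *Suppose that one of the following holds.*

(a) *The system has two channels and is identifiable, and either $g_1\ne g_2$ or (10) holds.*

(b) *The number of channels is arbitrary, and $\mu$ is separating and satisfies (10).*

*Then, with probability one, for every $j$ and all $u,u'$ outside a $\mu_j$-null set,*

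$$\tilde m_j(u)-\tilde m_j(u')\to m_j(u)-m_j(u').$$

**Remark 1** An everywhere positive density, as assumed in [11], satisfies (b). Thus independence of the inputs is not needed there for consistent recovery of either the nonlinear or the linear subsystems. By Lemma 1(c), Theorem 2 also covers every pair of inputs with maximal correlation less than one, singular laws included.

*Proof of Theorem 2.* We write $\Lambda$ for any quantity bounded by a power of $\log N$. The number of cells is one such quantity.

Substitute (1) into $\hat s_i(C)$. For fixed $j$ and $l$, each variable in the sequence $1_C(U_t)m_j(U_{t+i-l,j})$ is correlated with at most two others. Their average therefore has variance at most $3N^{-1}\int m_j^2d\mu_j$. By Minkowski's inequality, (2) and the assumption on the noise, $\operatorname{var}\hat s_i(C)=O(1/N)$ uniformly in $i$ and $C$. By Chebyshev's inequality, the bound

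$$|\hat\mu(C)-\mu(C)|+\Big|\hat s_i(C)-\int_CR_i\,d\mu\Big|\le N^{-1/4}\quad\text{for all } C \text{ and all } i\le r \tag{12}$$

fails with probability at most $\Lambda N^{-1/2}$. Since $N$ runs over powers of two, (12) holds almost surely for all large $n$. Fix such a realization.

For a candidate in (4), let $F_i$ be the function fitted at lag $i$. It is constant on cells and bounded by $r+pr^2$. Up to a term that does not depend on the candidate, (4) equals

$$\sum_{i\le r}2^{-i}\sum_C\big[F_i(C)^2\hat\mu(C)-2F_i(C)\hat s_i(C)\big].$$

By (12), and up to another such term, this is within $\Lambda N^{-1/4}$ of $\sum_{i\le r}2^{-i}\|F_i-R_i\|^2$, the norm being that of $L_2(\mu)$. The minimum of the last sum tends to zero, as is seen by taking the true $g_{ji},\gamma_i$ and the truncated conditional means of $m_j$ over $\mathcal P_r$. Hence

$$\hat\gamma_i+\sum_j\hat g_{ji}\hat m_j\to R_i\quad\text{in }L_2(\mu),\ \text{ for every } i. \tag{13}$$

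Under the second hypothesis, Theorem 1 and Lemma 2 finish the proof. Under the first, (9) and (13) give $\hat g_{ji}\Delta\hat m_j\to g_{ji}\Delta m_j$ in measure. Take $i=0$ for the first assertion. The second follows because $\Delta m_j\ne0$ on a set of positive measure. □

*Proof of Theorem 3.* Keep the same realization. The cells of probability less than $N^{-1/8}$ have total probability at most $\Lambda N^{-1/8}$, which is summable. So almost every point eventually lies in a cell of probability at least $N^{-1/8}$, and the same holds for the intervals $A(u)$.

From (12) and the martingale convergence theorem, it follows that $\hat\rho\to R_0$ almost everywhere. It also follows that, for $\mu_j$-almost every $u$:

- the average of $Y_{t+i}$ over $\mathcal T_j(u)$ tends to $E\{R_i(X)\mid X_j=u\}$, for each $i$;
- the frequency over $\mathcal T_j(u)$ of any union of cells differs from its probability given $X_j\in A(u)$ by $o(1)$, uniformly.

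Consider the test (5). If $R_0$ and $R_i$ are linearly dependent modulo constants, the population versions of the determinants in (5) vanish. The empirical ones are then at most $\Lambda N^{-1/4}$, uniformly in such $i$, so eventually none of these lags is active. If $R_0$ and $R_i$ are linearly independent, some population determinant for a fixed partition is nonzero. By bilinearity, some determinant for the current partition is then at least $1/\Lambda$ in absolute value, and $i$ is eventually active.

Let $p=2$ and $g_1\ne g_2$. By (11), the smallest active lag is eventually the first $i$ with $g_{1i}\ne g_{2i}$. By Theorem 2, (6) tends almost everywhere to

$$\frac{E\{R_i(X)-g_{2i}R_0(X)\mid X_1=u\}}{g_{1i}-g_{2i}}=m_1(u)+\text{const}.$$

The same argument applies to $\tilde m_2$.

In all other cases (7) is eventually used, and $\mu$ is strongly separating by Theorem 1 and Lemma 1(b). By Theorem 2 there are constants $\kappa_n$ such that

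$$e_n=\sum_{l\ne j}(\hat m_l-m_l)-\kappa_n\to0\quad\text{in }\prod_{l\ne j}\mu_l\text{-measure}.$$

The bracket in (7), evaluated at $x$, equals $m_j(u)+\gamma_0-\kappa_n$ plus

$$[\hat\rho(x)-R_0(x)]+[m_j(x_j)-m_j(u)]-e_n(x).$$

We claim that, for almost every $u$, each of these three terms tends to zero in probability conditionally on $X_j\in A(u)$.

For the first term, the indicators of $|\hat\rho-R_0|>\epsilon$ tend to zero almost everywhere. So do their conditional expectations along increasing partitions, by the dominated form of the martingale convergence theorem. For the second term, apply the martingale theorem to the indicators of $m_j\in I$, for all rational intervals $I$.

For the third term, let $f$ be the density in (10). The martingale theorem, applied with the other coordinates fixed, and Fubini's theorem show that their conditional density given $X_j\in A(u)$ tends almost everywhere to $f(u,\cdot)$. By Scheffé's lemma it converges in $L_1$. Sets of vanishing product measure therefore have vanishing conditional probability.

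This proves the claim. Since the bracket is constant on cells, the same concentration holds for its empirical distribution over $\mathcal T_j(u)$. Hence $\tilde m_j(u)-\gamma_0+\kappa_n\to m_j(u)$. □

## 5. Limits of Identification

In this section the responses and the law of the noise are fixed, and algorithms may depend on them. We assume that

$$(Z_1,\dots,Z_n)\ \text{ has a density for every } n. \tag{14}$$

Gaussian white noise is an example.

A *step density* is a density on $[0,1]^p$ that is constant on the cubes of some finite uniform grid. A class $\mathcal M$ of input laws is *admissible* if it contains all separating step densities and all recodings of its members. The first requirement includes the simplest identifiable cases. The second means that the class restricts the dependence between the inputs, and not the way each of them is represented.

**Theorem 4** *Let $p=2$, $g_1=g_2$, let (14) hold, and let $\mathcal M$ be admissible. The following are equivalent.*

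(i) *Some algorithm is consistent for all $\mu\in\mathcal M$ and all Borel characteristics with $|m_j|\le1$.*

(ii) *Every $\mu\in\mathcal M$ is strongly separating.*

(iii) *The estimates (4) are consistent for all $\mu\in\mathcal M$ and all square-integrable characteristics.*

By Lemma 1, the strongly separating laws form an admissible class. It is therefore the largest one on which the channels can be separated. The separating laws form an admissible class as well, and by the Example it is strictly larger. So no algorithm is consistent for all identifiable systems. Continuity of the characteristics does not help.

**Corollary 1** *Let $p=2$, $g_1=g_2$, and let (14) hold. No algorithm is consistent for all identifiable systems with inputs in $[0,1]^2$ and continuous characteristics bounded by one.*

We derive Theorem 4 from a result for any number of channels and any responses $G=(g_1,\dots,g_p)$. For $a\in R^p$ put

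$$\|a\|_G=\sum_i\Big|\sum_jg_{ji}a_j\Big|,\qquad\text{so that}\qquad \|a\|_G\ge\Big|\sum_ja_j\Big|.$$

Write $c(X)=(c_1(X_1),\dots,c_p(X_p))$, where the $c_j$ are now Borel functions bounded by one. We call $\mu$ *$G$-separating* if $E\|c(X)\|_G=0$ implies that all $\Delta c_j$ vanish a.e. We call it *strongly $G$-separating* if $E\|c^k(X)\|_G\to0$ implies that all $\Delta c_j^k$ tend to zero in measure.

The proof of Lemma 1(a) applies to these notions too. For two equal responses they coincide with (8) and (9), by Lemma 1(c). For linearly independent responses every law has both properties.

**Theorem 5** *Fix $G$ and $B>0$, and let (14) hold. Let $\mathcal M$ contain all $G$-separating step densities and all recodings of its members. An algorithm consistent for all $\mu\in\mathcal M$ and all Borel characteristics with $|m_j|\le B$ exists if and only if every $\mu\in\mathcal M$ is strongly $G$-separating.*

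The last theorem shows that Theorem 3(a) does not extend to three channels.

**Theorem 6** *Let $p=3$, $g_1=g_2=g_3$, and let (14) hold. No algorithm is consistent for all identifiable systems that have a bounded input density on $[0,1]^3$ and bounded characteristics, the bound on the characteristics being unknown.*

**Remark 2** The obstacle in Theorem 4 disappears when the input law is known. Let $\mu$ be known and separating. Minimize $\sum_j\|c_j\|^2$ over $c_j\in L_2(\mu_j)$, subject to $|\int_C\sum_jc_j\,d\mu-\hat s_0(C)|\le N^{-1/4}$ for all cells. By (12), the decomposition of $R_0$ of least norm is eventually feasible. Every weak limit point of the minimizers decomposes $R_0$ and has no greater norm. Hence the minimizers converge strongly to that decomposition, which consists of the $m_j$ up to constants. This is the classical residual method for ill-posed equations.

The proofs use the following consequence of (14). Fix $n$, and suppose that two systems can be coupled, independently of the noise, in the following way. Their $n$ sample inputs and two test inputs coincide with probability at least $1-\delta$, and their noise-free outputs differ by at most $\delta$ in mean absolute value. Then

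$$\text{the laws of the sample and test inputs and outputs differ by } o(1) \text{ in total variation as } \delta\to0, \tag{15}$$

uniformly over such pairs of systems. Indeed, given everything but the noise, the two output vectors are translates of $(Z_1,\dots,Z_n)$, and translation is continuous in $L_1(R^n)$.

*Proof of Theorem 5.* For sufficiency, minimize (4) with the true responses and with $|m_j|\le B$. The proof of (13) is unchanged. Let $c_j$ be $(\hat m_j-m_j)/4B$ minus its $\mu_j$-mean. By (13) and dominated convergence over $i$, we have $\int\|c\|_G\,d\mu\to0$ almost surely. Strong $G$-separation then gives consistency.

For necessity, fix an algorithm that is consistent as stated, and suppose that some $\mu\in\mathcal M$ is not strongly $G$-separating. This $\mu$ must be $G$-separating, since otherwise the characteristics $0$ and $Bc$, for a nontrivial $c$, would give identical data.

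Put $b=B/4$. There are functions $c_j^k$ bounded by $b$, a channel $j_0$ and a number $\kappa>0$ such that

$$E\|c^k(X)\|_G\to0,\qquad P\{|\Delta c_{j_0}^k(X_{j_0},X'_{j_0})|>\kappa\}>\kappa\ \text{ for all } k. \tag{16}$$

By uniform approximation we may assume that each $c_j^k$ takes finitely many values.

We shall construct one system, driven by a recoding of $\mu$. At certain sample sizes it will be nearly indistinguishable from an identifiable *decoy* system whose characteristics differ from its own by about $c^k$. Stage $s=1,2,\dots$ of the construction has three parameters, chosen in this order: a number $0<\epsilon_s\le2^{-s-1}$, an integer $M_s\ge2$, and an index $k_s$. All auxiliary randomness of channel $j$ is generated from $\xi_j$.

*Step 1: signals and labels.* Let $T_j$ equal $s$ with probability $\epsilon_s$, and $\infty$ otherwise. Let $\Gamma_s$ be a uniform grid on $[-b,b]$ with mesh at most $b\epsilon_s$. Put $a_{j,s}=c_j^{k_s}(X_j)$. If $T_j\ne s$, let $\tilde a_{j,s}$ be $a_{j,s}$ rounded to $\Gamma_s$. If $T_j=s$, let it be a uniformly random point of $\Gamma_s$. Define

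$$W_j=\sum_{q=1}^\infty(\tilde a_{j,q}-a_{j,q}),\qquad W_j^s=\sum_{q<s}(\tilde a_{j,q}-a_{j,q})+\tilde a_{j,s}.$$

At most one term of the series is not a rounding error. Hence $|W_j|\le3b$ and $|W_j^s|\le B$. Moreover,

$$E|W_j^s-W_j-a_{j,s}|\le3b\sum_{q>s}\epsilon_q. \tag{17}$$

The *label* $L_{j,s}$ lists four items:

- the member of $\mathcal P_s$ containing $X_j$;
- whether $T_j<s$;
- the value $a_{j,s-1}$, with $a_{j,0}=0$;
- the value $\tilde a_{j,s}$.

We number the possible labels by residues modulo some integer $K_s$. The first $s$ labels determine $W_j^s$, while all labels together determine $X_j$ and $W_j$. Neither $K_s$ nor the formula for $W_j^s$ in terms of labels depends on $k_s$.

*Step 2: recoding.* A *key* is a function $H_{j,s}$ from $\{0,\dots,M_s-1\}$ to the residues modulo $K_s$. Let $\nu_{j,s}$ be independent and uniform on $\{0,\dots,M_s-1\}$. Form the digits and the number

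$$d_{j,s}=K_s\nu_{j,s}+\big[(L_{j,s}+H_{j,s}(\nu_{j,s}))\bmod K_s\big],\qquad X_j^*=\sum_{s=1}^\infty\frac{d_{j,s}}{\prod_{q\le s}M_qK_q}.$$

Almost surely the digits are not eventually all maximal, so $X_j^*$ determines them. For fixed keys the digits determine the labels. Thus, for every choice of keys, the law of $X^*$ is a recoding of $\mu$, and $W_j=m_j(X_j^*)$ with a Borel function $m_j$ bounded by $B$. This is the *true system*.

*Step 3: decoys.* Suppose that the earlier stages and $\epsilon_s,M_s$ have been fixed. Let $\pi_{s,k}$ be the joint law of the first $s$ labels of all channels when $k_s=k$. These laws live on one finite set, so they have a limit point $\pi_s$ as $k\to\infty$.

We claim that $\pi_s$ is $G$-separating. Write the labels of channel $j$ as $(\ell_j,\tilde a_{j,s})$, where $\ell_j$ collects everything else. Call $\ell_j$ *clean* if it records $T_j\ge s$. The following facts hold for all $\pi_{s,k}$ and pass to the limit.

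1. The law of $(\ell_1,\dots,\ell_p)$ does not depend on $k$. Given that all $\ell_j$ are clean, it is the law of fixed functions $\lambda_j(X_j)$, where $X$ has law $\mu$.
2. Given a clean $\ell_j$ and all labels of the other channels, each value in $\Gamma_s$ is taken by $\tilde a_{j,s}$ with probability at least $\epsilon_s/|\Gamma_s|$.
3. Given the labels of channel $j$, all other channels are clean with probability at least $2^{-p}$.

Let $e_j$ be functions of $(\ell_j,\tilde a_{j,s})$ with $\|e\|_G=0$ almost surely under $\pi_s$. In particular $\sum_je_j=0$. By fact 2, $e_j$ does not depend on $\tilde a_{j,s}$ when $\ell_j$ is clean. By fact 1 and the $G$-separation of $\mu$, each $e_j$ is then constant on clean labels. By fact 3 and $\sum_je_j=0$, it takes the same value on the remaining labels. This proves the claim.

The decoy of stage $s$ is defined as follows. Draw the first $s$ labels from $\pi_s$, encode them as in Step 2, and take all later digits independent and uniform. The resulting law is a step density. It is a recoding of $\pi_s$, so it is $G$-separating and belongs to $\mathcal M$. The characteristic $w_j^s$ of the decoy is $W_j^s$ read from the first $s$ digits. It is bounded by $B$ on all label sequences that can occur, and we set it to zero on the others.

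The algorithm is consistent for this decoy, and there are only finitely many choices of keys for the first $s$ stages. Hence there is $n_s>n_{s-1}$ such that, for all these choices, the event

$$\mathcal E_s=\big\{|\Delta\hat m_{j_0}-\Delta w_{j_0}^s|>2^{-s}\ \text{ at the test inputs, for } n=n_s\big\}$$

has probability at most $2^{-s}$ under the decoy.

*Step 4: imitating the decoy.* For a number $0<\delta_s\le2^{-s}$, choose $k_s$ and restrict the later stages so that

$$\|\pi_{s,k_s}-\pi_s\|_{TV}\le\delta_s,\qquad E\|c^{k_s}(X)\|_G\le\delta_s,\qquad\sum_{q>s}\Big(\epsilon_q+\frac1{M_q}\Big)\le\delta_s. \tag{18}$$

The last condition is met by requiring $\epsilon_q+1/M_q\le2^{-q}\delta_s$, so each stage receives only finitely many restrictions.

Let all keys be independent and uniformly random, and condition on those of the first $s$ stages. We couple the true system with the decoy. Independently for each input vector, the first $s$ labels and digits can be made equal with probability at least $1-\delta_s$.

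Now consider the later digits of the $n_s+2$ observed inputs. Outside an event of probability at most $p(n_s+2)^2\delta_s$, the values of $\nu_{j,q}$ in these inputs are distinct, for every $j$ and every $q>s$. The key values used are then independent and uniform. Apart from that event, the later digits can therefore be coupled with uniform digits independent of all labels, which we use for the decoy.

Finally, by (17) and (18), the noise-free outputs of the two systems differ in mean absolute value by at most

$$\delta_s+(3b+2B)\,\delta_s\sum_{j,i}|g_{ji}|.$$

By (15) we can fix $\delta_s$ so small that $P(\mathcal E_s)\le2^{1-s}$ for the true system with random keys, whatever the later choices allowed by (18). This completes stage $s$.

Since $\sum_sP(\mathcal E_s)<\infty$, there is a fixed sequence of keys for which $P(\mathcal E_s)\to0$. For the corresponding true system, (17) gives

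$$\Delta\hat m_{j_0}-\Delta m_{j_0}-\Delta c_{j_0}^{k_s}\to0\quad\text{in probability along } n=n_s.$$

Here the first two terms are evaluated at the recoded test inputs and the last at the original ones. By (16), the algorithm is not consistent for this system. This is a contradiction. □

*Proof of Theorem 4.* Theorem 5 with $B=1$ and Lemma 1(c) show that (i) implies (ii). Theorem 2 shows that (ii) implies (iii), and (iii) clearly implies (i). □

*Proof of Corollary 1.* Repeat the necessity proof for the law of the Example, with $B=1$ and $c_1^k(u)=-c_2^k(u)=b\cos2\pi q_ku$. Two changes are needed.

First, when $T_j=s$, draw $\tilde a_{j,s}$ uniformly from the rounded value and its neighbors in $\Gamma_s$. Then $|\tilde a_{j,s}-a_{j,s}|\le2b\epsilon_s$ always. In Step 3, take the limit jointly with the rounded values. By the Riemann–Lebesgue lemma, $c_j^k(X_j)$ is asymptotically independent of $\ell_j$. So in the limit every rounded value occurs together with every clean $\ell_j$. Each can be exchanged for its neighbors while the other labels stay fixed. It follows again that $e_j$ does not depend on $\tilde a_{j,s}$ for clean $\ell_j$, and this replaces fact 2.

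Second, put $X_j^*=\sum_s2d_{j,s}/\prod_{q\le s}(2M_qK_q)$. This maps the space of digit sequences homeomorphically onto a Cantor set in $[0,1]$. Truncate the $s$th term of $W_j$ at $\pm2b\epsilon_s$, which changes nothing almost surely. The series then converges uniformly, so $m_j$ is continuous on the Cantor set. So is $w_j^s$, which depends on finitely many digits. Extend both by linear interpolation.

All the input laws involved are recodings of separating laws. Hence the decoys and the true system are identifiable, and their characteristics are continuous and bounded by one. The rest of the proof is unchanged. □

*Proof of Theorem 6.* Let $I_l=[\frac1{l+2},\frac1{l+1})$ for $l\ge0$, and write $(a,b,c)$ for the box $I_a\times I_b\times I_c$. For $l\ge1$, the boxes of *level* $l$ are

$$(l,l,0),\qquad(l,0,l),\qquad(l+1,l,l).$$

Let $e_1=2^{l-1}$ and $e_2=e_3=-2^{l-1}$ on $I_l$ for $l\ge1$, and let all three vanish on $I_0$. Their sum is zero on $(0,0,0)$ and on all levels, and it is one on $(1,0,0)$. Every system below has its input in these boxes, and the sum of its characteristics is the indicator $w$ of $(1,0,0)$. Densities are written without normalizing constants.

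Suppose that a consistent algorithm exists. Let $f_0$ be the indicator of the union of $(0,0,0)$ and level 1, and let $l_0=1$. At stage $s$ choose a small $\epsilon_s\in(0,1)$ and an interval $J_s\subset I_1$ of length at most $\epsilon_s$. The intervals $J_s$ are to be disjoint, with total length at most $|I_1|/2$. Choose $l_s>l_{s-1}$ such that

$$\epsilon_s2^{l_s}|I_{l_s}|^2\ge1. \tag{19}$$

Obtain $f_s^*$ from $f_{s-1}$ by adding $\epsilon_s$ on the levels $l_{s-1}<l\le l_s$ and on $J_s\times I_0\times I_0$.

Next, cut $J_s$ into $2M$ equal intervals and let $E_s$ be the union of every second one. Obtain $f_s$ by modifying $f_s^*$ where $x_1\in J_s$. Multiply it by $2\cdot1_{E_s}(x_1)$ on the box $(1,0,0)$, and by $2\cdot1_{J_s\setminus E_s}(x_1)$ on the other boxes. The mass of each box is preserved. With summable $\epsilon_s$, the functions $f_s$ converge in $L_1$ to some $f\le2$.

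The decoy of stage $s$ has density $f_s^*$. Its characteristics are the $e_j$, set to zero on the intervals $I_l$ with $l>l_s+1$, so they are bounded. Its law is separating. Indeed, functions with zero sum on a product set are constant on its sides, and we may normalize them to vanish on $I_0$. The first function then vanishes on $E_1,\dots,E_{s-1}$ and on $J_s$. Level 1 makes it vanish on the rest of $I_1$, and the levels propagate zero to all other intervals that carry mass.

Hence, for some $n_s>n_{s-1}$, the event

$$\{|\Delta\hat m_2-\Delta e_2|\le2^{-s}\ \text{ at the test inputs, for } n=n_s\} \tag{20}$$

has probability greater than $1-2^{-s}$ under the decoy.

As $M\to\infty$, $f_s$ tends to $f_s^*$ in the weak* topology of $L_\infty$, and so do their finite tensor powers. The law of $w(X)$ is the same under both densities, and hence so is the law of the contribution of the unobserved past. Thus (20) has probability greater than $1-2^{-s}$ under $f_s$ as well, once $M$ is large. By (15), this remains true under $f$ if the later $\epsilon_q$ are small enough.

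Under $f$ we have $w(X)=1_E(X_1)$ almost surely, where $E=\bigcup_sE_s$. The data are therefore those of the system with $m_1=1_E$ and $m_2=m_3=0$.

This system is identifiable. Up to constants, the only triples with zero sum under $f$ are the multiples of $(e_1-1_E,e_2,e_3)$, by the propagation argument above. By (19), $e_2$ is not integrable, so (2) excludes every nonzero multiple.

Yet by (20), $\Delta\hat m_2$ tends along $n_s$ to $\Delta e_2$, which is nonzero with positive probability. This contradicts consistency. □

## 6. Concluding Remarks

In this paper we have determined when two Hammerstein channels can be recovered separately without regularity of the characteristics or of the input law. With different dynamics, identifiability is the only requirement. With equal dynamics, Theorem 4 shows that no regularization succeeds on an admissible class on which the least squares estimate (4) fails.

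Two questions remain open. For equal responses and strongly separating laws that violate (10), we have proved convergence in measure only, and we do not know whether almost everywhere convergence can be achieved. For three or more channels, our exact criterion requires known responses and a known bound on the characteristics, and we have no exact criterion without them.
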